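# Complexity of the Traveling Salesman Problem with release dates on trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we consider an uncapacitated vehicle that performs several routes to deliver goods reaching the depot at known release dates. The objective is either the completion time or the distance traveled under a deadline. Both variants are known to be polynomial on the star and on the line. We determine how far these results extend, by classifying all classes of rooted trees that are closed under edge contraction. Call *hub* a vertex that has a leaf among its children. Both variants are polynomial if the number of hubs is bounded. They are NP-hard but pseudo-polynomial if it is unbounded and all but a bounded number of hubs lie on one path from the depot. In every other case they are strongly NP-hard. We also show that minimizing the completion time on the line becomes strongly NP-hard when each delivery takes one unit of time.

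## 1 Introduction

A vehicle based at a distribution center often starts its work before all the goods of the day have arrived. Leaving early puts the waiting time to use, but the same roads may then have to be traveled again. The Traveling Salesman Problem with release dates (TSP-rd) isolates this trade-off. Archetti, Feillet and Speranza [1] showed that it is easy on the star and solvable in $O(n^3)$ time on the line. Real customers, however, usually lie at some distance from the main road, and a delivery takes time. It is natural to ask whether the polynomial algorithms survive such changes.

Later algorithmic work on special graphs has concentrated on paths. Reyes, Erera and Savelsbergh [10] gave $O(n^2)$ algorithms for the half-line and added service guarantees. Clementino and de Freitas [5] reduced the bounds on the line to $O(n^2)$ for the completion time and $O(n^2\log\log n)$ for the distance. Erazo and Toriello [6] studied a strongly NP-hard generalization in which the duration of a route is a subadditive set function.

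The closest hardness results come from batch scheduling. Yuan, Liu, Ng and Cheng [11] studied an unbounded batching machine with job families and release dates. In routing terms, this is the TSP-rd on several half-lines meeting at the depot. They proved that the makespan problem is strongly NP-hard, and polynomial for a fixed number of families. They obtained similar results for family setup times [12], the scheduling counterpart of trees of depth two. Thus, hardness on general trees is known. These proofs need an unbounded number of roads, and do not apply to customers scattered along a single road.

In this paper we give a complete classification for the classes of rooted trees closed under edge contraction. To our knowledge, the classification and its two main ingredients are new. The first ingredient is that the TSP-rd is strongly NP-hard on a single road with leaves attached, when the road extends on both sides of the depot. The second is that, when the depot is at one end of the road, the problem is NP-hard but pseudo-polynomial.

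Section 2 defines the problem and states the classification. The algorithms are presented in Section 3 and the lower bounds in Section 4. Section 5 discusses open questions.

## 2 The Traveling Salesman Problem with release dates on trees

Let $G$ be a tree rooted at the depot $0$. The other vertices form the set $N$ of customers, with $|N|=n$. Customer $i$ has an integer release date $r_i\ge 0$. As in [1], traveling times and distances coincide. Each edge has a positive integer *weight*, which is the time needed to cross it in both directions. A route serving a set $X$ of customers cannot start before their release dates. It takes time $\ell(X)$, the weight of the smallest subtree containing $X\cup\{0\}$. We say that the route *visits* all the vertices of this subtree.

The TSP-rd(time) minimizes the time at which the vehicle ends its last route. The TSP-rd(distance) minimizes the total distance, given a deadline $T$ on that time.

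A solution is an ordered partition $R_1,\dots,R_p$ of $N$. **We number the routes backward**, so that $R_1$ is performed last. The *tail* of route $j$ is
$$C_j=\ell(R_1)+\dots+\ell(R_j).$$
The distance traveled is $C_p$. If each route starts as early as possible, the completion time is $\max\{r_i+C_j : 1\le j\le p,\ i\in R_j\}$. We call $q_i=T-r_i$ the *allowance* of customer $i$. The solution meets the deadline, and is called *feasible*, if and only if
$$C_j\le q_i\qquad (1\le j\le p,\ i\in R_j).\tag{1}$$
This backward view is also used in [1, 10].

The *feasibility problem* asks whether (1) can be satisfied. If it is hard, so are both variants. Conversely, an algorithm for the TSP-rd(distance) that detects infeasibility solves the TSP-rd(time) by binary search on $T\le \max_i r_i+\ell(N)$.

A *leaf* is a customer without children, and the other customers are *inner*. The weight of a leaf is that of its edge.

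**Definition 1.** A *hub* is a vertex, possibly the depot, that is the parent of a leaf. We denote by $h(G)$ the number of hubs. We denote by $g(G)$ the minimum, over all paths $P$ starting at the depot, of the number of hubs not on $P$.

Contracting an edge merges its two ends, and the merged vertex is the depot if one of them was. Closure under contraction simply means that a class contains the trees obtained when some of its roads shrink to a point. For a class $\mathcal T$ of rooted trees, an instance consists of a tree of $\mathcal T$ with arbitrary weights and release dates.

**Theorem 1.** *Let $\mathcal T$ be a class of rooted trees closed under edge contraction. The following holds for both the TSP-rd(time) and the TSP-rd(distance) on $\mathcal T$.*

1. *If $h$ is bounded on $\mathcal T$, the problem is solvable in polynomial time.*
2. *If $h$ is unbounded and $g$ is bounded, the problem is NP-hard and solvable in pseudo-polynomial time.*
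3. *If $g$ is unbounded, the problem is strongly NP-hard.*

Three families of trees are responsible for the hardness. The *comb* of order $m$ is a path of $m$ edges leaving the depot, with one leaf attached to each of its $m$ customers. The *double comb* of order $m$ consists of two such combs sharing the depot. The *spider* of order $m$ consists of $m$ paths of two edges sharing the depot. Table 1 gives an overview.

| Tree | $h$ | $g$ | Complexity of both variants | Reference |
|---|---|---|---|---|
| Star | $1$ | $0$ | polynomial | [1] |
| Line | $\le 2$ | $\le 1$ | polynomial | [1] |
| Few hubs | bounded | bounded | polynomial | Section 3.2 |
| Comb | $m$ | $0$ | NP-hard, pseudo-polynomial | Sections 3.3, 4.2 |
| Double comb | $2m$ | $m$ | strongly NP-hard | Section 4.2 |
| Spider | $m$ | $m-1$ | strongly NP-hard | Section 4.3; see also [11, 12] |

Table 1: Complexity of the TSP-rd on trees

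## 3 The tractable cases

On the line, a customer can be ignored if a farther customer on the same side is released later [1, Property 1]. This fails on a comb. Consider a road whose two edges have weights 1 and 9. A leaf of weight 5, released at time 0, is attached to the first vertex. A leaf of weight 1, released at time 6, is attached to the second. The inner customers are released at time 0. A single route ends at time 22, whereas serving the nearer leaf first, with a route of its own, gives completion time 17. We therefore need a different description of optimal solutions.

### 3.1 Properties

**Definition 2.** A feasible solution is *normal* if:

(a) each inner customer is served by the lowest-numbered route that visits it;

(b) each leaf $i$ is served by the highest-numbered route that visits its parent and has tail at most $q_i$.

**Property 1.** *Every feasible instance of the TSP-rd(distance) has a normal optimal solution.*

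Proof: Take an optimal solution and represent each route by the subtree it visits. Each leaf belongs to exactly one subtree. Suppose that leaf $i$ belongs to subtree $j$, and that a subtree $j'>j$ contains the parent of $i$ and has tail at most $q_i$. Move $i$, with its edge, to subtree $j'$. The tails of subtrees $j,\dots,j'-1$ decrease, and the other tails do not change. Hence the total weight is the same, and each customer still lies in a subtree whose tail is within its allowance. Repeat while possible. The process ends because leaves only move to higher numbers.

Now assign each customer to the lowest-numbered subtree containing it. Each subtree is the smallest one containing the depot and its assigned customers, since otherwise pruning it would give a shorter feasible solution. After discarding the subtrees reduced to the depot, we have an optimal solution satisfying (a) and (b). □

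**Definition 3.** A *chain* is a sequence of customers formed by a downward path of inner customers, followed by leaves of a single hub in non-decreasing order of allowance. Either part may be empty. If both are present, the path ends at that hub.

**Property 2.** *In a normal solution, the route numbers are non-decreasing along every chain. Leaves with the same parent and the same allowance are served together.*

Proof: The route serving a customer visits its parent. If the parent is a customer, by (a) it is served by this route or by a lower-numbered one. Now let $i$ and $i'$ be leaves of the same hub with $q_i\le q_{i'}$. The route serving $i$ visits the hub and has tail at most $q_{i'}$. By (b), $i'$ is served by this route or by a higher-numbered one. □

Given a family of disjoint chains, we call *prefix set* a union of initial segments, one from each chain. With $k$ chains there are at most $(n+1)^k$ prefix sets.

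### 3.2 A polynomial time procedure for trees with few hubs

Every inner customer with no inner child is a hub. Thus, the inner customers can be partitioned into downward paths ending at distinct hubs. Adding the leaves, we obtain a partition of $N$ into $h=h(G)$ chains, one for each hub.

We use dynamic programming on the prefix sets, as is customary in scheduling with job families [9, 11]. Let $F(\emptyset)=0$ and
$$F(U')=\min\Big\{F(U)+\ell(U'\setminus U)\ :\ U\subsetneq U',\ \ F(U)+\ell(U'\setminus U)\le \min_{i\in U'\setminus U}q_i\Big\},$$
where $U$ and $U'$ are prefix sets and the minimum of an empty set is $+\infty$.

Each finite value $F(U)$ is the distance of a sequence of routes that serves $U$ and satisfies (1). Conversely, in a normal optimal solution the sets $U_j=R_1\cup\dots\cup R_j$ are prefix sets by Property 2, and $F(U_j)\le C_j$ follows by induction on $j$. Hence $F(N)$ is the optimal distance, or $+\infty$ if the instance is infeasible. Each pair $(U,U')$ is handled in time $O(n)$, which gives the following result.

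**Theorem 2.** *On a tree with $h$ hubs, the TSP-rd(distance) is solvable in time $O((n+1)^{2h+1})$.*

### 3.3 A pseudo-polynomial time procedure for trees with few hubs off a path

Let $P$ be a path from the depot that misses only $g=g(G)$ hubs. We may assume that $P$ contains no leaf. For vertices $x,y$ of $P$, we write $x\preceq y$ if $x$ is not farther from the depot than $y$. We call *teeth* the leaves whose parent is on $P$, and denote by $N'$ the set of the other customers. As above, $N'$ is partitioned into $g+1$ chains: $P\setminus\{0\}$, and one chain for each hub off $P$.

The teeth cannot be tracked by prefix sets, as they may form too many chains. Instead, we reserve time for them in each route and let rule (b) assign them.

A *state* is a pair $\sigma=(U,C)$, where $U\subseteq N'$ is a prefix set and $C\in\{0,\dots,T\}$. A *step* is a triple $(\sigma,\sigma',z)$, with $\sigma=(U,C)$, $\sigma'=(U',C')$ and $z\in P$, such that
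$$U\subseteq U',\qquad C<C',\qquad C'\le q_i\quad (i\in U'\setminus U).$$
The step has *reach* $z$, *tail* $C'$ and *room*
$$\rho(\sigma,\sigma',z)=C'-C-\ell\big((U'\setminus U)\cup\{z\}\big).$$
A *plan* is a sequence of steps, each starting in the state where the previous one ends.

A step is *eligible* for tooth $i$ if its tail is at most $q_i$ and its reach is at or beyond the parent of $i$. Given a plan and a *horizon* $t\in\{0,\dots,T+1\}$, each tooth with $q_i<t$ is *loaded* on its last eligible step, if it has one. The plan is *$t$-valid* if the weight loaded on each step is at most its room.

**Property 3.** *The optimal distance is the least $C$ for which some $(T+1)$-valid plan from $(\emptyset,0)$ to $(N',C)$ loads all the teeth. If there is no such $C$, the instance is infeasible.*

Proof: Consider such a plan. For each step from $(U,C_1)$ to $(U',C_2)$, form a route serving $U'\setminus U$ and the teeth loaded on the step. By validity, the route takes time at most $C_2-C_1$. The tails of the routes are therefore at most those of the steps. After dropping the empty routes, we have a feasible solution of distance at most $C$.

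Conversely, take a normal optimal solution. Associate with route $j$ the step that ends in state $((R_1\cup\dots\cup R_j)\cap N',\,C_j)$ and whose reach is the farthest vertex of $P$ visited by the route. The room of this step equals the weight of the teeth in $R_j$. By (b), these are exactly the teeth loaded on it. □

Let $\Phi(\sigma,\sigma',x,t)$ be the maximum total weight loaded by a $t$-valid plan from $\sigma$ to $\sigma'$ whose reaches are all $\preceq x$. The value is $-\infty$ if no such plan exists, and $\Phi(\sigma,\sigma,x,t)=0$. Let $\Omega(s,t,z)$ be the total weight of the teeth $i$ with parent $\preceq z$ and $s\le q_i<t$. We compute $\Phi$ by a recursion over time intervals, a common device in batch scheduling (see, e.g., [2]).

**Property 4.** *For $\sigma\ne\sigma'$,*
$$\Phi(\sigma,\sigma',x,t)=\max\big\{\Phi(\sigma,\tau,z,\min(s,t))+\Omega(s,t,z)\big\}.$$
*The maximum is taken over the steps $(\tau,\tau',z)$, with $s$ denoting the tail, such that $z\preceq x$ and*
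$$\Omega(s,t,z)-\Phi(\tau',\sigma',z,t)\le\rho(\tau,\tau',z).$$

Proof: Consider a plan $\Pi$ formed by a plan $\Pi_1$, a step $S=(\tau,\tau',z)$ with tail $s$, and a plan $\Pi_2$, where all reaches are $\preceq z$. Every non-empty plan has this form, with $S$ a step of farthest reach. The teeth whose parent is beyond $z$ are not loaded. The other teeth with $q_i<t$ are of two kinds.

- If $q_i<s$, neither $S$ nor any step of $\Pi_2$ is eligible. The tooth is treated as in $\Pi_1$ alone, with horizon $\min(s,t)$.
- If $q_i\ge s$, step $S$ is eligible, so the tooth is not loaded on $\Pi_1$. If $\Pi_2$ alone loads it, it is loaded on the same step in $\Pi$. Otherwise it is loaded on $S$.

The teeth of the second kind have total weight $\Omega(s,t,z)$. Hence $\Pi$ is $t$-valid if and only if three conditions hold: $\Pi_1$ is $\min(s,t)$-valid, $\Pi_2$ is $t$-valid, and $\Omega(s,t,z)$ minus the weight loaded by $\Pi_2$ is at most the room of $S$. The weight loaded by $\Pi$ is that loaded by $\Pi_1$ plus $\Omega(s,t,z)$. For a given $S$ it is thus best to choose $\Pi_1$ and $\Pi_2$ independently, each with maximum loaded weight. □

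Tails strictly increase along a plan. The values of $\Phi$ can therefore be computed by increasing difference between the second components of $\sigma'$ and $\sigma$. Since weights are positive, a plan loads all the teeth if and only if it loads their total weight. Thus Property 3 gives the optimum from $\Phi$.

There are $\Sigma\le(n+1)^{g+1}(T+1)$ states and $O(\Sigma^2nT)$ values of $\Phi$. Each is a maximum over $O(\Sigma^2 n)$ steps, and a step is evaluated in time $O(n)$. We have proved the following result.

**Theorem 3.** *On a tree with $g(G)=g$, the TSP-rd(distance) is solvable in time $O((n+1)^{4g+7}T^5)$.*

For fixed $g$, this also gives a fully polynomial time approximation scheme for the TSP-rd(time). Let $\Lambda=\max(\max_i r_i,\ell(N))$, so that the optimum lies between $\Lambda$ and $2\Lambda$. For $0<\varepsilon\le1$, round all weights and release dates up to multiples of $\varepsilon\Lambda/(n^2+1)$. A solution has at most $n$ routes of at most $n$ edges, so its completion time grows by at most $\varepsilon\Lambda$. After rescaling, only deadlines $T=O(n^2/\varepsilon)$ have to be tested.

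## 4 The intractable cases

All our reductions go through one auxiliary problem. We first establish its complexity and then represent it on combs, double combs and spiders.

### 4.1 The two-slot problem

We are given a set $E$ of $m$ items and slots $1,\dots,2m$. Item $e$ has an *early slot* $\alpha_e$ and a *late slot* $\beta_e>\alpha_e$, and each slot belongs to exactly one item. Item $e$ also has a size $w_e$ and a fee $c_e$, both positive integers. Let $W=\sum_e w_e$. Integer capacities $0\le b_1\le\dots\le b_{2m}=W$ are given.

We choose a set $J\subseteq E$ of *late* items, which are placed in their late slots, and pay $c(J)=\sum_{e\in J}c_e$. The other items are *early* and are placed in their early slots. Let $\lambda_j(J)$ be the total size placed in slots $1,\dots,j$. The set $J$ is *admissible* if $\lambda_j(J)\le b_j$ for all $j$. We only consider instances where $J=E$ is admissible, and denote by $c^*$ the minimum fee of an admissible set. The *two-slot problem* asks whether $c^*\le B$, for a given integer $B$ with $0\le B\le c(E)$.

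An instance is *one-sided* if any two intervals $[\alpha_e,\beta_e]$ are nested or disjoint. It is *two-sided* if it comes with a partition of the items into two groups, each having this property.

**Property 5.** *The one-sided two-slot problem is NP-hard.*

Proof: We reduce from PARTITION [8], with numbers $w_1,\dots,w_m$ of even sum $W$. Set $\alpha_e=e$, $\beta_e=2m+1-e$ and $c_e=w_e$. Set $b_j=W/2$ for $j\le m$, $b_j=W$ for $j>m$, and $B=W/2$. A set $J$ is admissible with fee at most $B$ if and only if both $J$ and its complement have size at most $W/2$. □

The two-slot problem is a form of interval packing. For arbitrary intervals, interval packing was shown to be strongly NP-hard by Chrobak, Woeginger, Makino and Xu [4]. From Folwarczný and Sgall [7] we borrow the idea of encoding INDEPENDENT SET with sizes 2 and 3 and an odd capacity. The new requirement here is that the intervals must split into two non-crossing families.

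**Property 6.** *The two-sided two-slot problem is strongly NP-hard.*

Proof: We reduce from INDEPENDENT SET [8]. Consider a graph with vertices $1,\dots,\nu$ and edges $1,\dots,\mu$, where $\mu\ge1$, and a target $k\le\nu$.

*Items.* For each *round* $t=1,\dots,2\mu-1$ and each vertex $v$ there is an item $(t,v)$. Its size is 3 if $t=2s-1$ and $v$ is an end of edge $s$. Otherwise its size is 2.

*Slots.* The slots are created in phases $t=0,\dots,2\mu-1$. Phase $t$ scans the vertices in increasing order if $t$ is even and in decreasing order if $t$ is odd. For each vertex $v$ it creates the late slot of $(t,v)$ and then the early slot of $(t+1,v)$, omitting the slots of items that do not exist.

The early slots of round $t$ are created in phase $t-1$, and its late slots in phase $t$ in the opposite order. So the intervals of one round are nested. They all end before those of round $t+2$ begin. Hence the odd rounds and the even rounds form the two required groups.

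*Checkpoints.* Item $e$ is *open* at slot $j$ if $\alpha_e\le j<\beta_e$. The *checkpoints* are the last slot of phase 0 and all the early slots after it. Let $\Gamma$ be their number. The construction gives three facts.

(i) At each checkpoint exactly one item of each vertex is open, and these items belong to one round or to two consecutive rounds.

(ii) From one checkpoint to the next, the only change among the open items is that some $(t,v)$ is replaced by $(t+1,v)$. Every such replacement occurs.

(iii) The last slot of phase $t-1$ is a checkpoint at which the open items are those of round $t$.

*Fees and capacities.* Let $c_e$ be the number of checkpoints at which $e$ is open. It is positive by (iii). Set $B=(\nu-k)\Gamma$. For each checkpoint $i$ let $b'_i=2k+1+\sum_{\beta_e\le i}w_e$. Let $b_j$ be the minimum of $W$ and of the values $b'_i$ over the checkpoints $i\ge j$. All numbers are polynomially bounded.

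Since $\lambda_j(J)$ is non-decreasing in $j$ and at most $W$, a set $J$ is admissible if and only if $\lambda_i(J)\le b'_i$ at every checkpoint $i$. Equivalently,
$$\text{at every checkpoint, the open early items have total size at most } 2k+1.\tag{2}$$
Moreover, $c(J)$ is the sum, over the checkpoints, of the number of open late items.

Suppose that $I$ is an independent set of size $k$, and make $(t,v)$ early exactly when $v\in I$. At each checkpoint $k$ open items are early, so $c(J)=B$. Only one of two consecutive rounds has items of size 3, and these correspond to the ends of one edge. Thus at most one open early item has size 3, and (2) holds.

Conversely, let $J$ be admissible with $c(J)\le B$. By (2), at most $k$ open items are early at each checkpoint, so at least $\nu-k$ are late. As $c(J)\le(\nu-k)\Gamma$, exactly $k$ are early at each checkpoint. By (ii), items $(t,v)$ and $(t+1,v)$ are then both early or both late. Hence there is a set $I$ of $k$ vertices such that $(t,v)$ is early exactly when $v\in I$. If $I$ contained both ends of edge $s$, the early items of round $2s-1$ would have total size $2k+2$. This contradicts (2) and (iii), so $I$ is independent. □

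We say that a TSP-rd instance with deadline $T$ *represents* a two-slot instance if it is feasible exactly when $c^*\le B$ and, in that case, its optimal distance is $T-B+c^*$. In the next two sections we set $K=2c(E)+1$. We specify allowances, from which the release dates are obtained as $r_i=T-q_i$.

### 4.2 The TSP-rd on the comb and on the double comb

Consider a two-sided instance. We take a road through the depot and assign one group of items to each side. For a one-sided instance, only one side is used. The *depth* of a point of the road is the duration of a round trip to it. For each item $e$ define
$$D_{\alpha_e}=K(\beta_e-\alpha_e),\qquad D_{\beta_e}=D_{\alpha_e}-c_e.$$
All these values exceed $c(E)$, and therefore $B$. Let
$$M=\sum_{j=1}^{2m}D_j+KW+B+1,\qquad Q_j=jM+\sum_{i\le j}D_i+Kb_j+B,\qquad T=Q_{2m}.$$
Note that
$$jM\le Q_j<(j+1)M.\tag{3}$$

We attach two kinds of leaves to the road.

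- For each slot $j$ there is an *anchor* of weight $M$ and allowance $Q_j$. It is attached at depth $D_j$, on the side of the item that owns slot $j$.
- For each item $e$ there is an *item leaf* of weight $Kw_e$ and allowance $Q_{\beta_e}$. It is attached at the same point as anchor $\alpha_e$.

The attachment points are the inner customers, and they have allowance $T$. The tree is a contraction of the double comb of order $3m$, or of the comb of order $3m$ in the one-sided case.

The anchors will force one route per slot. The leaf of item $e$ can then be served with anchor $\alpha_e$ without extra travel on the road, or with anchor $\beta_e$ at an extra cost $c_e$.

**Property 7.** *This instance represents the two-slot instance.*

Proof: Let $J$ be admissible with $c(J)\le B$. Let route $j$ serve anchor $j$ and, if an item is placed in slot $j$, the leaf of that item. Assign each inner customer to any route that visits it. Then
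$$C_j=jM+\sum_{i\le j}D_i+K\lambda_j(J)+\sum_{e\in J,\ \beta_e\le j}c_e\ \le\ Q_j .$$
The values $Q_j$ are increasing, so the solution is feasible. Its distance is $T-B+c(J)$.

Conversely, consider a feasible solution. Write the total time it spends on the road as $\sum_jD_j+X$, and call $X$ the *excess*. The distance is $T-B+X$. It is at most $T$, so $X\le B$. It suffices to find an admissible set $J$ with $c(J)\le X$.

By (3), the routes numbered up to that of anchor $j$ serve at most $j$ anchors. By induction on $j$, they serve exactly the anchors $1,\dots,j$. So the anchors lie in distinct routes, in increasing order. The route of anchor $j$ spends at least $D_j$ on the road. A route without an anchor would add more than $B$ to the excess. Hence there are exactly $2m$ routes, and route $j$ serves anchor $j$.

Let route $j$ serve the leaf of item $e$. If $j>\beta_e$, then $C_j\ge(\beta_e+1)M>Q_{\beta_e}$, which is infeasible. If $\alpha_e<j<\beta_e$, there are two cases.

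- Anchor $j$ is on the side opposite to $e$. Route $j$ then adds at least $D_{\alpha_e}\ge K$ to the excess.
- Anchor $j$ is on the side of $e$. The interval of its item is then strictly nested in that of $e$. So $D_j\le D_{\alpha_e}-K$, and route $j$ again adds at least $K$ to the excess.

Both are impossible because $K>B$. Therefore $j=\beta_e$ or $j\le\alpha_e$.

Let $J$ be the set of items $e$ whose leaf is served by route $\beta_e$. These routes are distinct, and each adds at least $c_e$ to the excess, so $c(J)\le X$. If $J$ places an item in one of the slots $1,\dots,j$, its leaf is served by one of the routes $1,\dots,j$. Hence
$$jM+\sum_{i\le j}D_i+K\lambda_j(J)\le C_j\le Q_j .$$
This gives $K\lambda_j(J)\le Kb_j+B<K(b_j+1)$. Thus $\lambda_j(J)\le b_j$ for all $j$, and $J$ is admissible. □

The numbers in the construction are bounded by a polynomial in $m$, $W$ and $c(E)$. Properties 5, 6 and 7 give the following result.

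**Theorem 4.** *The feasibility problem is NP-hard on contractions of combs and strongly NP-hard on contractions of double combs.*

The hardness of the TSP-rd(distance) is not due to feasibility alone. With $B=c(E)$, the set $J=E$ provides a feasible solution, while the optimal distance still determines $c^*$.

### 4.3 The TSP-rd on the spider

The classification requires hardness for legs of exactly two edges, so we include a short proof. The choice is whether to travel a leg once or twice. This is the usual choice of whether to split a job family, which goes back to Bruno and Downey [3].

Given a two-slot instance, let $Q_j=Kb_j+c(E)+B$ and $T=Q_{2m}$. For each item $e$ create a leg. Its inner customer has allowance $Q_{\alpha_e}$ and is joined to the depot by an edge of weight $c_e$. Its leaf has weight $Kw_e$ and allowance $Q_{\beta_e}$.

**Theorem 5.** *The feasibility problem is strongly NP-hard on spiders.*

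Proof: By Property 6, it is enough to show that this instance represents the two-slot instance.

Let $J$ be admissible with $c(J)\le B$. Form the routes in the order of the slots. The route of slot $\alpha_e$ serves the inner customer of leg $e$, and also its leaf if $e\notin J$. The route of slot $\beta_e$ serves the leaf if $e\in J$ and is omitted otherwise. The tail at slot $j$ is at most $K\lambda_j(J)+c(E)+c(J)\le Q_j$. So the solution is feasible, and its distance is $T-B+c(J)$.

Conversely, given a feasible solution, let $J$ be the set of legs whose two customers are in different routes. The distance is $KW+c(E)+c(J)=T-B+c(J)$, so $c(J)\le B$. If $J$ places an item in one of the slots $1,\dots,j$, its leaf is served by a route of tail at most $Q_j$. Hence $K\lambda_j(J)\le Q_j<K(b_j+1)$, and $J$ is admissible. □

### 4.4 The TSP-rd on classes closed under contraction

We now show that the three families account for all the hard classes.

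**Property 8.** *Let $\mathcal T$ be closed under edge contraction. If $h$ is unbounded and $g$ is bounded on $\mathcal T$, then $\mathcal T$ contains all combs. If $g$ is unbounded, then $\mathcal T$ contains all spiders or all double combs.*

Proof: Call two vertices *unrelated* if neither is an ancestor of the other. Given a set of hubs other than the depot, keep for each of them the edge to its parent and one edge to a leaf, and contract all other edges. We obtain:

- the comb of order $m$, from $m$ hubs on one path from the depot;
- the spider of order $m$, from $m$ pairwise unrelated hubs;
- the double comb of order $m$, from two sets of $m$ hubs, each on a path from the depot, such that hubs of different sets are unrelated.

The first claim follows, since some path from the depot contains $h(G)-g(G)$ hubs.

For the second claim, fix $m\ge2$ and take $G\in\mathcal T$ with $g(G)\ge m^2$. The hubs with no other hub below them are pairwise unrelated. If there are at least $m$ of them, we obtain the spider of order $m$. Otherwise, fewer than $m$ paths from the depot cover all the hubs. Let $P$ be one of these paths with the most hubs. At least $m^2$ hubs are off $P$, so another of the paths, $P'$, contains at least $m$ hubs off $P$. By the choice of $P$, at least $m$ hubs of $P$ are off $P'$. Every vertex of $P\setminus P'$ is unrelated to every vertex of $P'\setminus P$, so we obtain the double comb of order $m$.

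One of the two outcomes occurs for infinitely many $m$. In each family, the smaller trees are contractions of the larger ones, which proves the claim. □

Proof of Theorem 1: The algorithms in cases 1 and 2 are given by Theorems 2 and 3, combined with binary search for the TSP-rd(time). The hardness in cases 2 and 3 follows from Property 8 and Theorems 4 and 5. □

### 4.5 The TSP-rd on the line with service times

We return to the line where, as in [1], several customers may share a location. Suppose that serving customer $i$ takes a positive integer time $s_i$. A route then lasts its traveling time plus the service times of the customers it serves.

**Theorem 6.** *With service times, the TSP-rd(time) on the line is strongly NP-hard, even if all service times are equal to 1. If all customers are on one side of the depot, the problem with arbitrary service times is NP-hard and solvable in pseudo-polynomial time.*

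Proof: A customer with service time $s_i$ affects the duration of a route exactly as a leaf of weight $s_i$ attached at its location. Inner customers with release date 0 do not affect feasibility, as they can be assigned to any route that visits them. The problem is therefore a special case of the TSP-rd on contractions of double combs, or of combs if one side is empty. It includes the instances of Section 4.2, whose data we double to make the locations integer. The second statement now follows from Theorem 3 and Properties 5 and 7.

For the first statement, take the two-sided instances given by Properties 6 and 7. Replace each leaf of weight $w$ by $w$ leaves of weight 1, with the same parent and the same release date. The weights are polynomially bounded, so this takes polynomial time. A feasible solution of the original instance clearly gives one of the new instance. Conversely, if the new instance is feasible, by Properties 1 and 2 it has a feasible solution in which the copies of each leaf are served together. This is a feasible solution of the original instance. □

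## 5 Conclusions and future research

The star and the line are easy for a common reason: they have few hubs. Among the classes of trees closed under contraction, and unless P = NP, a bounded number of hubs is exactly the condition under which the single-vehicle results of [1] extend. Pseudo-polynomial algorithms reach one step further, to trees where a single path from the depot carries all but a bounded number of the hubs. A second path with many hubs makes the problem strongly NP-hard, and so does a unit service time on the line.

Three questions remain open. Our hardness proof for the half-line uses large, unequal service times, and we do not know whether the case of equal service times is polynomial. The running time in Theorem 3 has not been optimized. Finally, it would be interesting to extend the classification to networks with cycles.

## References

[1] C. Archetti, D. Feillet, and M.G. Speranza. Complexity of routing problems with release dates. *European Journal of Operational Research*, 247:797–803, 2015.

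[2] P. Baptiste. Batching identical jobs. *Mathematical Methods of Operations Research*, 52:355–367, 2000.

[3] J. Bruno and P. Downey. Complexity of task sequencing with deadlines, set-up times and changeover costs. *SIAM Journal on Computing*, 7:393–404, 1978.

[4] M. Chrobak, G.J. Woeginger, K. Makino, and H. Xu. Caching is hard – even in the fault model. *Algorithmica*, 63:781–794, 2012.

[5] T. Clementino and R. de Freitas. Improving polynomial bounds for the Graphical Traveling Salesman Problem with release dates on paths. arXiv:2502.02680, 2025.

[6] I. Erazo and A. Toriello. Optimizing the trade-off between batching and waiting: Subadditive dispatching. Preprint, Optimization Online, 2024.

[7] L. Folwarczný and J. Sgall. General caching is hard: Even with small pages. arXiv:1506.07905, 2015.

[8] M.R. Garey and D.S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

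[9] C.L. Monma and C.N. Potts. On the complexity of scheduling with batch setup times. *Operations Research*, 37:798–804, 1989.

[10] D. Reyes, A.L. Erera, and M.W.P. Savelsbergh. Complexity of routing problems with release dates and deadlines. *European Journal of Operational Research*, 266:29–34, 2018.

[11] J.J. Yuan, Z. Liu, C.T. Ng, and T.C.E. Cheng. The unbounded single machine parallel batch scheduling problem with family jobs and release dates to minimize makespan. *Theoretical Computer Science*, 320:199–212, 2004.

[12] J.J. Yuan, Z. Liu, C.T. Ng, and T.C.E. Cheng. Single machine batch scheduling problem with family setup times and release dates to minimize makespan. *Journal of Scheduling*, 9:499–513, 2006.
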